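# On regression model selection when the error correlation is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted criteria of the generalized cross-validation (GCV) type are minimized jointly over the selection parameters and an unknown error correlation. The errors satisfy a Poincaré inequality. The candidate weight matrices are uniformly comparable with the true one, and form a regular parametric family or, for symmetric errors, a regular linear family. A finite-sample weighted GCV theorem is proved for the realized criterion, uniformly in both kinds of parameters. Under conditions on the degrees of freedom, it yields an oracle inequality with leading constant one against the best fit that uses the true correlation. Let $\sigma^2r/n$ be the best weighted risk. For projections and splines, in the models with $m$ correlation parameters treated here, the relative excess loss is $O(mr/n)$ apart from fluctuation and approximation terms. In a normal model with $m$ variance blocks, no selection rule improves this order when it dominates, and the condition $mr/n\to0$ for asymptotic optimality cannot be relaxed.

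**Keywords** Correlated errors · Generalized cross-validation · Model selection · Oracle inequality · Smoothing splines

## 1 Introduction

Suppose that
$$y_i=f(t_i)+\epsilon_i,\qquad i=1,\dots,n,$$
or $y=f+\epsilon$ in vector form. The errors have mean zero and covariance matrix $\sigma^2V_0^{-1}$, with $\sigma^2$ and $V_0$ unknown. A fit $\hat f(h)=H(h)y$ is indexed by $h=(V,\lambda)$, where $V$ is a candidate weight matrix and $\lambda$ collects the selection parameters. Write $|x|_V^2=x^tVx$. Wei (2009) studied the criteria and the weighted error
$$W(h)=\frac{|y-\hat f(h)|_V^2}{\psi(V)\,\phi[\operatorname{Tr}H(h)/\psi(V)]},\qquad \mathrm{WT}(h)=\frac{|\hat f(h)-f|_V^2}{\psi(V)},\tag{1}$$
where $\psi$ is a positive normalization and $\phi(x)=1-2x+O(x^2)$. The choice $\phi(x)=(1-x)^2$ gives GCV (Craven and Wahba 1979), and $\phi(x)=\exp(-2x)$ gives AIC.

Theorem 1 of Wei (2009) bounds the bias of $W(h)$ at a fixed $h$, and its corollary concerns minimizers of $E[W(h)]$. In both, the expectation is computed with $V$ equal to the true matrix. They therefore do not describe the procedure used in practice, which minimizes the random function $W$ over both $V$ and $\lambda$.

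For known $V_0$, the problem reduces to that of uncorrelated errors. There, Li (1986, 1987) proved asymptotic optimality, and Kneip (1994) and Bellec and Yang (2019) obtained oracle inequalities for ordered smoothers.

For unknown $V_0$, trend and correlation can be confused (Hart 1991; Opsomer et al. 2001). Wang (1998) proposed joint selection. Han and Gu (2008) used scores with a log-determinant term and related them asymptotically to a Kullback–Leibler loss. Chang et al. (2014) proved loss efficiency in geostatistical regression, and Krivobokova et al. (2018) estimated a smooth mean and the autocovariance together. Finite-sample bounds were given by Gendre (2008) for heteroscedastic errors and by Solnon et al. (2012) for multivariate responses. Those of Caron et al. (2021) and Caron Parte et al. (2026) use penalties that depend on the error covariance.

The closest optimality result appears to be Theorem 2 of Cheng et al. (2015), on averaging nested generalized least squares fits with stationary errors. Let $\sigma^2r/n$ be the best weighted risk. That theorem requires a preliminary estimate of the inverse covariance matrix whose squared spectral error is $o_p(r^{1-2\theta}/n)$ for a certain $\theta>0$. If $m$ unrelated spectral levels are estimated, this error is at least of order $m/n$, so that $m=o(r)$ is needed.

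Here the joint minimizer of $W$ is analyzed directly, for errors satisfying a Poincaré inequality and with a bound on the degrees of freedom searched. For $m$ variance or spectral levels and symmetric errors, the condition becomes $m=o(n/r)$, and this condition is shown to be sharp. At the rate $r\asymp n^{1/5}$, the range grows from $m=o(n^{1/5})$ to $m=o(n^{4/5})$. The tail assumption is stronger than the moment assumptions of Wei (2009) and Cheng et al. (2015).

Section 2 gives the uniform weighted GCV theorem and the oracle inequality. Lower bounds and applications are in Sects. 3 and 4. Section 5 discusses the limitations, and Sect. 6 contains the proofs.

## 2 Weighted selection criteria with unknown correlation

### 2.1 Normalization, candidate fits and assumptions

When $V$ is selected, $\psi$ is no longer free. Take $f=0$, $H=0$, a smooth $\psi$, and a smooth family $V(\alpha)$ on a connected open set. Then $E[W]$ is proportional to $\operatorname{Tr}[V(\alpha)V^{-1}(\alpha_0)]/\psi[V(\alpha)]$. Its logarithmic gradient at the true value $\alpha_0$ is that of $(\det V)^{1/n}/\psi(V)$. Thus the true value is always a stationary point only if $\psi(V)\propto(\det V)^{1/n}$, as in the normal profile likelihood.

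Accordingly, $V$ ranges over a set $\mathcal V$ of positive definite matrices **scaled to have determinant one**, and $\psi=n$.

The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Fix $M\ge2$. Unless otherwise stated, $c,c',C$ are positive constants depending only on $M$. The penalty function satisfies
$$|\phi(x)-1+2x|\le M(x^2+n^{-2})\quad\text{for }|x|\le1/M,\tag{2}$$
which covers all six criteria listed by Wei (2009).

The index $\lambda$ ranges over a union of $J$ families, each of one of two types.

1. Weighted penalized least squares,
$$H(V,\lambda)=B\Big(B^tVB+\sum_{j=1}^k\lambda_jP_j\Big)^{-1}B^tV.$$
Here $B$ has at most $p$ columns and the $P_j$ are positive semidefinite. The vector $(\lambda_1,\dots,\lambda_k)$ ranges over any subset of $[0,\infty)^k$ on which the inverse exists.
2. A single matrix $H$, free of $V$, with $\|V_0^{1/2}HV_0^{-1/2}\|\le M$.

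Take $p\ge1$, $k\ge0$, and any $q\ge2$ such that $q\ge\log J+(k+1)\log(np)$.

Let $V_0\in\mathcal V$, and put $\zeta=V_0^{1/2}\epsilon/\sigma$ and $\tilde V=V_0^{-1/2}VV_0^{-1/2}$. The assumptions are as follows.

**(A1)** The vector $\zeta$ has mean zero and a density, and $\operatorname{Var}F(\zeta)\le M\,E|\nabla F(\zeta)|^2$ for all locally Lipschitz $F$.

**(A2)** For every $V\in\mathcal V$, the eigenvalues of $\tilde V$ lie in $[1/M,M]$.

**(A3)** For some $\nu\in[1/n,1]$, either (P) or (L) below holds, and $\kappa^2\nu\ell^2\le c$.

**(P)** *Parametric family.* $\operatorname{Var}(\epsilon)=\sigma^2V_0^{-1}$, and
$$\|\tilde V-I\|^2\le\nu\|\tilde V-I\|_F^2\quad\text{for all }V\in\mathcal V.$$
The set $\{\tilde V\}$ contains an $n^{-2}$-net in operator norm with at most $n^{Mm}$ elements, and $q\ge m\log n$. In this case set $\ell=q$, $\kappa=1$ and $\eta=0$.

**(L)** *Linear family.* The vectors $\zeta$ and $-\zeta$ have the same law. The set $\{\tilde V\}$ lies in a linear space $\mathcal L$ of symmetric matrices, and contains every member of $\mathcal L$ that has determinant one and is within operator distance $1/M$ of $I$. A Frobenius orthonormal basis $E_1,\dots,E_m$ of $\mathcal L$ satisfies
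$$\sum_{j=1}^mE_j^2\preceq\nu I.$$
The matrix $\Xi=\operatorname{Var}(\zeta)-I$ is orthogonal to $\mathcal L$, and $\Xi=\Xi_1+\Xi_2$ with $\|\Xi_1\|\le\eta\le1$ and $\|\Xi_2\|_F\le Mq$. In this case set $\ell=q^3$ and $\kappa=\sup_{X\ne0}\|\Pi X\|/\|X\|$, where $\Pi$ is the orthogonal projection onto $\mathcal L$.

Assumption (A1) holds for normal errors. It also holds for bounded, full-rank linear transformations of independent centered Laplace, exponential or uniform variables.

The number $\nu$ is a leverage of the correlation model, and has order $m/n$ in all the examples below. A correctly specified linear family has $\Xi=0$ and $\eta=0$. Allowing $\Xi\ne0$ lets $\sigma^2V_0^{-1}$ be only an approximation to the covariance matrix.

### 2.2 Properties of the weighted selection criteria

For each $\lambda$, define
$$H_0=V_0^{1/2}H(V_0,\lambda)V_0^{-1/2},\qquad b=(H_0-I)V_0^{1/2}f/\sigma,$$
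$$r=|b|^2+\|H_0\|_F^2,\qquad d=\|H_0\|_*,\qquad R=r+q^2,\qquad D=d+q^2,$$
and
$$e=e(\lambda)=\nu D\,(1+D/R).$$
If $\operatorname{Var}(\epsilon)=\sigma^2V_0^{-1}$, then $r=nE[\mathrm{WT}(V_0,\lambda)]/\sigma^2$. For each $V$, define
$$Q=\Big(\epsilon^tV\epsilon-\inf_{V'\in\mathcal V}\epsilon^tV'\epsilon\Big)\Big/\sigma^2,\qquad Y=Q+\ell^2.$$

**Theorem 1** *Assume (2) and (A1)–(A3), with $c$ sufficiently small. For every $f$, with probability at least $1-\exp(-q)$,*
$$\frac n{\sigma^2}\left|W(h)-\mathrm{WT}(h)-\frac{\epsilon^tV\epsilon}{n}\right|\le C\left\{q\sqrt R+\eta d+\sqrt{eRY}+e(R+Y)\right\}\tag{3}$$
*simultaneously for all $V\in\mathcal V$ and all $\lambda$ with $\nu D\le c$.*

Wei's relative bias bound has order $\mu_1+\mu_1^2/\mu_2$, where $\mu_1=\operatorname{Tr}H_0/n$ and $\mu_2=\|H_0\|_F^2/n$. For fits of type 1,
$$e\le Cn\nu\,(\mu_1+\mu_1^2/\mu_2+q^2/n).$$
Thus the same quantity controls the realized criterion at every candidate $V$, once it is multiplied by the effective number $n\nu$ of correlation parameters.

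To assess the selected fit, use the loss with weight $V_0$ and the corresponding oracle,
$$L(h)=|\hat f(h)-f|_{V_0}^2/\sigma^2,\qquad L_*=\inf_\lambda L(V_0,\lambda).$$
Put $r_*=\inf_\lambda r$ and $R_*=r_*+\ell^2$. The search is over the known set
$$\mathcal H=\{h:\|V^{1/2}H(h)V^{-1/2}\|_*\le\bar d\},$$
where $\bar d=\infty$ is allowed. For type 1, the restriction is simply $\operatorname{Tr}H(h)\le\bar d$. Let $\hat h=(\hat V,\hat\lambda)$ minimize $W$ over $\mathcal H$, exactly or to within $\sigma^2/n$.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $d\le\tau R$ for all $\lambda$, where $\tau\ge1$. Suppose also that*
$$\eta\tau+\nu\tau^2R_*\le c,\qquad \bar d\ge C\tau R_*,\qquad e\le c\ \text{ on }\mathcal H,\tag{4}$$
*with $c$ sufficiently small and $C$ sufficiently large. Put*
$$\Gamma=\nu\tau^2r_*^2+\eta\tau r_*+q\sqrt{r_*}+\ell^2.$$
*Then, with probability at least $1-\exp(-q)$,*
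$$|L(\hat h)-L_*|\le C\Gamma,\qquad \|V_0^{-1/2}\hat VV_0^{-1/2}-I\|^2\le C\nu\Gamma.\tag{5}$$
*Given the other conditions, the last condition in (4) holds if $\bar d\le c'/(\nu\tau)$. It also holds if every $H(h)$ has rank at most $p$ and $\nu(p+q^2)\le c'$.*

Under (L), the bound contains no additive term of order $m$. The number of correlation parameters can therefore be much larger than $r_*$.

**Corollary 1** *Let $n\to\infty$ with (2) and (A1)–(A3) holding for a fixed $M$. Suppose that*
$$\ell^2/r_*\to0,\qquad \nu r_*\to0,$$
*and that one of the following holds.*

*(a) $d\le\tau R$ for a fixed $\tau$, $\eta\to0$, $\bar d/r_*\to\infty$ and $\bar d\le c'/(\nu\tau)$.*

*(b) Every $H(h)$ has rank at most $p$, $\nu p\to0$, $\eta=0$ and $\bar d=\infty$.*

*Then $L(\hat h)/L_*\to1$ and $r(\hat\lambda)/r_*\to1$ in probability.*

In (a), the choice $\bar d=c'/(\nu\tau)$ does not require knowledge of $r_*$. In (b), the minimization is unrestricted and the penalties are arbitrary. Theorem 1 is proved in Appendix A, and Theorem 2 and Corollary 1 in Appendix B.

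## 3 Lower bounds

Let $n=mN$ with $m\ge2$. Let $\mathcal V$ consist of the diagonal matrices that are constant on each of $m$ blocks of length $N$, with determinant one and condition number at most 16. The errors are independent and normal, with variance $v\in[1/2,2]$ in the first block and variance 1 elsewhere.

Then (A1), (A2) and (L) hold with an absolute $M$, $\nu=m/n$, $\kappa=1$ and $\eta=0$. An orthogonal change of basis turns this model into the frequency-band model of Sect. 4.4.

**Theorem 3** *In this model, the following hold for an absolute constant $C_0$.*

*(a) Let $\rho\le N$ be a positive integer with $\nu\rho^{3/2}\ge C_0$. Let the two candidate fits be zero and the projection onto the first $\rho$ coordinates. For every rule $\tilde h$ choosing between them, there are $f$ and $v$ with $\rho/6\le r_*\le5\rho$ and*
$$P\{L(\tilde h)-L_*\ge\nu r_*^2/50\}\ge1/4.$$

*(b) Let $N\ge C_0$. Take the ridge fits with $B$ equal to the first $N$ columns of $I$, $P_1=I$ and $\lambda\ge0$. For every estimator $\tilde f(y)$, there are $f$ and $v$ with $N/4\le r_*\le N$ and*
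$$P\{|\tilde f-f|_{V_0}^2/\sigma^2\ge1.1\,L_*\}\ge1/4.$$

In part (a), $\tau=1$. Hence (5) has the best possible order in this model whenever $\nu r_*^2$ is its dominant term. Taking $\rho$ to be a small fixed fraction of $N$ shows that $\nu r_*\to0$ cannot be replaced by any fixed positive bound on $\nu r_*$.

In part (b), $\mu_1\le1/m$ and $\mu_1^2/\mu_2=1/m$ for all $\lambda$. So Wei's conditions on $\mu_1$ and $\mu_2$ hold as $m\to\infty$, and yet no estimator is uniformly optimal when $V_0$ is unknown. The proof is in Appendix C.

## 4 Applications

The first two examples check the condition on the fits, and the other three check the conditions on the correlation model. Constants may depend on the fixed bounds in each example. For the asymptotic statements, $k$ is bounded, $J$ and $p$ grow at most polynomially in $n$, and $\bar d$ is as in Corollary 1(a).

### 4.1 Weighted linear regression

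Take $k=0$ and $J$ design matrices of full column rank, not necessarily nested. Each $H_0$ is an orthogonal projection. Hence $d\le r$, and $\tau=1$.

### 4.2 Weighted smoothing

Take one penalty, whose ordered eigenvalues relative to $B^tV_0B$ satisfy $\gamma_i\asymp i^\beta$ for $i>i_0$. Here $\beta>1$ and $i_0$ are fixed. The nonzero eigenvalues of $H_0$ are $(1+\lambda\gamma_i)^{-1}$.

Let $j$ be the first index above $i_0$ with $\lambda\gamma_j\ge1$, or one more than the last index if there is none. Then
$$r\ge(j-1-i_0)/4,\qquad d\le j+C\sum_{i\ge j}(j/i)^\beta\le Cj.$$
Thus $\tau$ is bounded over the whole range $\lambda\ge0$. For several penalties with no eigenvalue condition, Corollary 1(b) is available when $\nu p\to0$ and $\eta=0$.

### 4.3 ARMA errors

Consider causal ARMA models whose two orders sum to $m$, where $1\le m\le n/2$. Suppose that both polynomials have modulus between $1/M_0$ and $M_0$ on the unit circle. Let the errors follow one of these models, with independent, identically distributed, centered innovations whose density satisfies a Poincaré inequality.

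Appendix D verifies (A1), (A2) and (P) with $\nu\le Cm/n$. For the fits of Sects. 4.1 and 4.2, joint selection is therefore asymptotically optimal if
$$m^2\log^2n\ll r_*\ll n/m.$$
This covers the AR(1) and MA(1) error models simulated by Wei (2009), now with unknown parameters.

### 4.4 Stationary errors with unspecified spectrum

Let the errors be stationary and normal, with a fixed spectral density $g$ that is only assumed continuous and positive. Put $\omega_j=j\pi/(n+1)$, and let $U$ be the orthogonal matrix with entries $\sqrt{2/(n+1)}\sin(i\omega_j)$.

Divide its columns into $m$ consecutive groups, with sizes between $n/(2m)$ and $2n/m$. Let $A_1,\dots,A_m$ be the corresponding projections. Take for $\mathcal V$ the matrices $\sum v_jA_j$ with positive $v_j$, determinant one and condition number at most $M_0$, where $M_0\ge2\max g/\min g$. The loss and the oracle use the band-averaged covariance
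$$\sigma^2V_0^{-1}=\sum_js_jA_j,\qquad s_j=\operatorname{Tr}[A_j\operatorname{Var}(\epsilon)]/\operatorname{Tr}A_j.$$

Appendix D verifies (A1), (A2) and (L) with $\nu\le2m/n$ and $\kappa=1$. It also shows that $\eta\to0$ if $m\to\infty$ and $qm/n\to0$. For the fits of Sects. 4.1 and 4.2, joint selection is therefore asymptotically optimal if
$$m\to\infty,\qquad \log^6n\ll r_*\ll n/m.$$

### 4.5 Model selection in multivariate regression

Suppose that $K$ jointly normal responses are observed on each of $N$ independent units. Let $V=\Omega\otimes I_N$, where $\Omega$ is unstructured with condition number at most $M_0$, and the true condition number is at most $M_0/2$.

The standard orthonormal basis of the symmetric matrices gives $\sum E_j^2=(K+1)I/(2N)$. The map $\Pi$ averages $N$ compressions of order $K$ and symmetrizes, so $\kappa=1$. Hence (L) holds with $\nu=(K+1)/(2N)$ and $\eta=0$. For bounded $\tau$, optimality follows if $\log^6n\ll r_*\ll N/K$.

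## 5 Concluding discussion

With the determinant normalization, the criteria in (1) can select the correlation and the fit from the same data. In the examples above, the relative cost has order $mr_*/n$, apart from fluctuation and approximation terms. In the block model, this cost cannot be avoided.

Several restrictions remain. Assumption (A1) implies exponential tails. Assumption (A2) excludes an unknown long-memory exponent ranging over a fixed interval. For linear families with large $\kappa$, (A3) can be more restrictive than $\nu r_*\to0$. The lower bounds concern the block model, not every correlation family. Finally, the powers of $q$ are not claimed to be optimal.

## 6 Appendix: Proofs

### 6.1 Appendix A: Proof of Theorem 1

Multiply $y$ and $f$ by $V_0^{1/2}/\sigma$. Replace $B$, $V$ and $H$ by $V_0^{1/2}B$, $\tilde V$ and $V_0^{1/2}HV_0^{-1/2}$. This preserves $W/\sigma^2$, the losses and the set $\mathcal H$. So assume $V_0=I$, $\sigma=1$ and $\epsilon=\zeta$. Write
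$$\Delta=V-I,\qquad w=\Delta\zeta,\qquad \vartheta=\sqrt{\nu Y},\qquad \bar n=\inf_{V\in\mathcal V}\zeta^tV\zeta.$$
For a matrix $X$ with $n$ columns, put $[X]=\|X\|_F+q\|X\|$. By (A3), $q^2\le n$.

The first lemma and its symmetrization proof are due to Huang and Tropp (2021). For a symmetric matrix function $F$, put $|\nabla F|=\|\sum_i(\partial_iF)^2\|^{1/2}$. The $L^s$ norm of a random matrix or vector means that of its operator or Euclidean norm.

**Lemma 1** *Let $F$ be locally Lipschitz, with values in the symmetric matrices of order at most $2n$. Let $F$ and $|\nabla F|$ grow at most polynomially. For $s\ge q$,*
$$\|F(\zeta)-EF(\zeta)\|_{L^s}\le Cs\,\big\||\nabla F(\zeta)|\big\|_{L^{4s}}.$$

*Proof* All moments are finite under (A1). Choose an odd integer $j$ with $s\le2j\le4s$. Let $G=F(\zeta)-F(\zeta')$, where $\zeta'$ is an independent copy. Then $EG^j=0$.

The Poincaré inequality also holds for $(\zeta,\zeta')$. Apply it to the entries of $G^j$, and evaluate the derivatives in an eigenbasis of $G$ using
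$$\left(\frac{x^j-z^j}{x-z}\right)^2\le\frac{j^2}2\left(x^{2j-2}+z^{2j-2}\right).$$
This gives $E\operatorname{Tr}G^{2j}\le Mj^2E[|\nabla G|^2\operatorname{Tr}G^{2j-2}]$. By Hölder's inequality,
$$(E\operatorname{Tr}G^{2j})^{1/j}\le Mj^2(2n)^{1/j}(E|\nabla G|^{2j})^{1/j}.$$
Now $(2n)^{1/j}\le C$ and $|\nabla G|\le|\nabla F(\zeta)|+|\nabla F(\zeta')|$. Jensen's inequality completes the proof. ∎

Since $\operatorname{Var}(\zeta)\preceq MI$, the lemma gives, for $s\ge q$,
$$\|X\zeta\|_{L^s}\le C(\|X\|_F+s\|X\|),\qquad \|\zeta^tX\zeta-E\zeta^tX\zeta\|_{L^s}\le Cs(\|X\|_F+s\|X\|),\tag{6}$$
where $X$ is square in the second inequality.

By Markov's inequality, any $\exp(Cq)$ random variables are simultaneously bounded by a constant multiple of their $L^q$ norms, outside an event of probability $\exp(-q)/10$. This is the union bound used below.

**Lemma 2** *Let $\mathcal X$ be a fixed set of at most $\exp(Cq)$ matrices with $n$ columns. With probability at least $1-\exp(-q)/2$, for all $V\in\mathcal V$ and $X\in\mathcal X$,*
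$$|\zeta|^2\le Cn,\qquad|\bar n-n|\le Cn\sqrt\nu\,\ell,\qquad\|\Delta\|\le C\vartheta,\tag{7}$$
$$|X\zeta|\le C[X],\qquad|Xw|\le C\vartheta[X].\tag{8}$$

*Proof* The bounds on $|\zeta|$ and $|X\zeta|$ follow from (6).

*Case (P).* Apply (6) and the union bound on the net. Passing to a nearest net point changes $\zeta^t\Delta\zeta$, $\operatorname{Tr}\Delta$ and $\|\Delta\|_F$ by at most $C$. Hence, for all $V$,
$$|\zeta^t\Delta\zeta-\operatorname{Tr}\Delta|\le Cq(\|\Delta\|_F+q),\qquad \big||\zeta|^2-n\big|\le Cq\sqrt n.$$
The eigenvalues $x_i$ of $V$ have product one, so by (A2)
$$\operatorname{Tr}\Delta=\sum_i(x_i-1-\log x_i)\ge\|\Delta\|_F^2/C.\tag{9}$$
Thus $\zeta^t\Delta\zeta\ge\|\Delta\|_F^2/C-Cq^2$. Since $I\in\mathcal V$, it follows that
$$|\zeta|^2-Cq^2\le\bar n\le|\zeta|^2,\qquad\|\Delta\|_F^2\le C(Q+q^2).$$
This proves (7).

For net points $I+\Delta'$, the union bound gives $|X\Delta'\zeta|\le C\|\Delta'\|[X]$. Passing to $V$ costs at most $Cn^{-3/2}[X]\le C\vartheta[X]$. This proves (8).

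*Case (L).* No net of $\mathcal V$ is used. The conditions on the basis give $m\le n\nu\le n$ and, by Cauchy–Schwarz,
$$\Big\|\sum_ja_jE_j\Big\|\le\sqrt\nu\,|a|.\tag{10}$$

*Step 1: the score.* Let $Z=(E_1\zeta,\dots,E_m\zeta)$. For its symmetric dilation, the sum of the squared partial derivatives is $\operatorname{diag}(\sum E_j^2,I_m)\preceq I$. Lemma 1 gives $\|Z\|_{L^s}\le Cs$.

Also $\|XZ\|_F=|X'\zeta|$, where $X'$ is obtained by stacking the matrices $XE_j$. It satisfies $\|X'\|_F\le\sqrt\nu\|X\|_F$ and $\|X'\|\le\sqrt\nu\|X\|$. Hence
$$\big\|\,\|XZ\|_F\big\|_{L^s}\le C\sqrt\nu\,(\|X\|_F+s\|X\|).\tag{11}$$

The matrix $\Phi=\Pi(\zeta\zeta^t)-I$ has mean zero, because $I\in\mathcal L$ and $\Pi\Xi=0$. Moreover,
$$\sum_i(\partial_i\Phi)^2=4\sum_{j,l}(Z^tZ)_{jl}E_jE_l\preceq4\nu\|Z\|^2I.$$
By Lemma 1, $\|\Phi\|\le\delta/2$ outside an event of probability $\exp(-q)/10$, where $\delta=Cq^2\sqrt\nu$. By (A3), $\kappa\delta\le1/4$ and $3\delta\le1/M$.

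*Step 2: the weight fitted to the errors.* For every value of $\zeta$, let $\Delta_\zeta$ minimize
$$\zeta^t(I+A)\zeta-\log\det(I+A)$$
over the ball $\{A\in\mathcal L:\|A\|\le\delta\}$.

If $\|\Phi\|\le\delta/2$, the continuous map $A\mapsto-\Phi+\Pi[A^2(I+A)^{-1}]$ sends this ball into itself. By Brouwer's theorem it has a fixed point. Since $(I+A)^{-1}=I-A+A^2(I+A)^{-1}$, the fixed point satisfies
$$\Pi[(I+A)^{-1}]=\Pi(\zeta\zeta^t).$$
It is therefore a stationary point of the strictly convex objective, and equals $\Delta_\zeta$.

On this event, put $z=\det(I+\Delta_\zeta)^{1/n}$ and $\bar V=(I+\Delta_\zeta)/z$. Then $|z-1|\le\delta$ and $\|\bar V-I\|\le3\delta$, so $\bar V\in\mathcal V$. Stationarity gives
$$\zeta^tV\zeta=z^{-1}\operatorname{Tr}(\bar V^{-1}V)\quad\text{for all }V\in\mathcal V.$$
Applying the argument of (9) to $\bar V^{-1/2}V\bar V^{-1/2}$ shows that $\bar n=n/z$ and $\|V-\bar V\|_F^2\le CQ$.

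Write $V-\bar V=\sum a_jE_j$ and $\xi=\Delta_\zeta\zeta$. Then (7) follows from (10), and
$$w=Za+z^{-1}\xi+(z^{-1}-1)\zeta,\qquad|a|^2\le CQ.\tag{12}$$

*Step 3: the vector $\xi$.* The function $\Delta_\zeta$ is even in $\zeta$, so $E\xi=0$. This is the classical symmetry argument for estimated weights (Kakwani 1967).

On the ball, the objective is $1/2$-strongly convex in the Frobenius norm. The coefficient vector of $\Delta_\zeta$ is therefore a 2-Lipschitz function of $(\zeta^tE_j\zeta)_{j\le m}$, whose Jacobian is $2Z^t$. For every fixed vector $x$, it follows that almost everywhere
$$|\nabla(x^t\xi)|\le\delta|x|+4\|Z\|\,|Z^tx|.$$
Lemma 1, (11) and Cauchy–Schwarz give $\|x^t\xi\|_{L^q}\le Cq^3\sqrt\nu\,|x|$. Minkowski's inequality in $L^{q/2}$, applied over the rows of $X$, then gives
$$\|X\xi\|_{L^q}\le C\ell\sqrt\nu\,\|X\|_F.$$
Apply the union bound to $|X\xi|$ and $\|XZ\|_F$ for $X\in\mathcal X$, and use (12). This proves (8). ∎

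Put $u_0=H_0y-f=b+H_0\zeta$.

**Lemma 3** *With probability at least $1-\exp(-q)$, (7) holds and, for all $V$ and all $\lambda$,*
$$|w^tH_0\zeta|\le C\vartheta D,\quad|w^tH_0w|\le C\vartheta^2D,\quad|b^tw|\le C\vartheta q|b|,\quad|H_0\zeta|^2\le C\min(D,R),\tag{13}$$
$$|u_0^t\zeta-\operatorname{Tr}H_0|\le Cq\sqrt R+\eta d,\qquad\big||u_0|^2-r\big|\le Cq\sqrt R+\eta r.\tag{14}$$

*Proof* Let $\bar b=b/|b|$, with $\bar b=0$ if $b=0$. The first step is to construct a finite net for the pairs $(H_0,\bar b)$.

The following bound is used. If $s\ge k\ge1$, then $s$ real polynomials in $k$ variables, of degree at most $p'\ge1$, have at most $(22p's/k)^k$ sign vectors in $\{-1,0,1\}^s$ (Warren 1968; Goldberg and Jerrum 1995).

In a family of type 1, the entries of $H_0$ lie in $[-1,1]$. After multiplication by $\det(B^tB+\sum\lambda_jP_j)>0$, the entries of $H_0$ and $b$ are polynomials in $\lambda$ of degree at most $p$. Record the signs of
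$$(H_0)_{ij}-x,\qquad b_i,\qquad b_i^2-x^2|b|^2,$$
for all multiples $x$ of $n^{-2}$ in $[-1,1]$. Two parameter values with the same signs satisfy $\|H_0-H_0'\|_F\le1/n$ and $|\bar b-\bar b'|\le1/n$. Choose one representative of each sign vector. Over all families there are at most $J(Cpn^4)^k\le\exp(Cq)$ representatives.

For each representative, the singular value decomposition gives $H_0=X_1^tX_2$ with $\|X_i\|_F^2=d$ and $\|X_i\|^2\le M$. Apply Lemma 2 to the matrices $X_1$, $X_2$, $\bar b^t$ and $\bar b^tH_0$. This gives the first two bounds in (13), and
$$|\bar b^tw|\le C\vartheta q,\qquad|\bar b^t\zeta|+|\bar b^tH_0\zeta|\le Cq.$$
Next, $|\operatorname{Tr}(\Xi X)|\le\eta\|X\|_*+Mq\|X\|_F$, with $\Xi=0$ under (P). So (6) and the union bound give
$$|\zeta^tH_0\zeta-\operatorname{Tr}H_0|\le Cq(\|H_0\|_F+q)+\eta d,$$
$$\big||H_0\zeta|^2-\|H_0\|_F^2\big|\le Cq(\|H_0\|_F+q)+\eta\|H_0\|_F^2.$$

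By (7), $|\zeta|\le C\sqrt n$ and $|w|\le C\vartheta\sqrt n$. Passing from any $\lambda$ to its representative thus changes $w^tH_0w$ by at most $C\vartheta^2$, and changes $w^tH_0\zeta$ and $\bar b^tw$ by at most $C\vartheta$. It changes the other forms, the traces and the norms above by at most $C$.

These changes are absorbed in the bounds, which therefore hold for all $\lambda$. Substituting $b=|b|\bar b$ and using $\|H_0\|_F^2\le\min(Md,r)$ gives (13) and (14). ∎

*Proof of Theorem 1* Work on the event of Lemma 3. Let $H=H(V,\lambda)$, $u=Hy-f$ and $L_V=u^tVu=n\mathrm{WT}(h)$. Put $G=H_0$ for type 1 and $G=0$ for type 2, so that $0\preceq G\preceq I$. The normal equations give
$$H=H_0+G\Delta(I-H),\qquad u=u_0+G(w-\Delta u).\tag{15}$$

Since $I+G^{1/2}\Delta G^{1/2}=I-G+G^{1/2}VG^{1/2}\succeq I/M$, the matrix
$$(I+G\Delta)^{-1}=I-G^{1/2}(I+G^{1/2}\Delta G^{1/2})^{-1}G^{1/2}\Delta$$
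has norm at most $C$. For type 1, (15) gives $H=(I+H_0\Delta)^{-1}H_0V$. Hence, for both types, $\|H\|\le C$ and
$$d/C\le\|V^{1/2}HV^{-1/2}\|_*\le Cd,\qquad|\operatorname{Tr}H-\operatorname{Tr}H_0|\le C\vartheta d.\tag{16}$$
By (13), $|Gw|^2\le w^tGw\le C\vartheta^2D$. Since $(I+G\Delta)u=u_0+Gw$,
$$|u|^2\le C(R+\vartheta^2D),\qquad|u_0|^2\le C(L_V+\vartheta^2D).\tag{17}$$

Let $\mathcal E=u^tV\zeta-\operatorname{Tr}H$. From (15),
$$\mathcal E=(u_0^t\zeta-\operatorname{Tr}H_0)+(\operatorname{Tr}H_0-\operatorname{Tr}H)+u_0^tw+w^tG(\zeta+w)-u^t\Delta G(\zeta+w).$$
As $\|\Delta\|\le C\min(1,\vartheta)$, the last term is at most $C\vartheta\sqrt D\,|u|$ in absolute value. Thus (13), (14), (16) and (17) give
$$|\mathcal E|\le C\{q\sqrt R+\eta d+\vartheta(D+\sqrt{DR})+\vartheta^2D\}.\tag{18}$$

Write $|y-Hy|_V^2=n+K$. Then
$$n+K=\zeta^tV\zeta+L_V-2\mathcal E-2\operatorname{Tr}H.$$
Suppose $\nu D\le c$. Then $L_V\le C(R+Y)$ by (17), and (7) gives
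$$|K|\le C(n\vartheta+R+Y+D+|\mathcal E|).$$
Also $|\operatorname{Tr}H|/n\le CD/n\le Cc$. By (2), $1/\phi(\operatorname{Tr}H/n)=1+2\operatorname{Tr}H/n+O(D^2/n^2)$. Consequently
$$|nW-L_V-\zeta^tV\zeta|\le2|\mathcal E|+\frac{CD(|K|+D)}n\le C\{|\mathcal E|+\vartheta D+\nu D(R+Y+D)\}.$$
Finally,
$$\vartheta(D+\sqrt{DR})\le\sqrt{2eRY},\qquad\vartheta^2D\le eY,\qquad\nu D(R+Y+D)\le e(R+Y).$$
Together with (18), these prove (3). ∎

### 6.2 Appendix B: Proofs of Theorem 2 and Corollary 1

Work on the same event. Write $S=nW-\bar n$ and $L_0=|u_0|^2$, and note that $L=|u|^2$. Theorem 1 applies throughout $\mathcal H$, since $\nu D\le e\le c$. The condition $d\le\tau R$ gives
$$D\le2\tau R,\qquad e\le3\nu\tau D.\tag{19}$$
By (14) and $\eta\le c$, every $\lambda$ satisfies
$$L_0\le CR,\qquad R\le C(L_0+q^2).\tag{20}$$

*Localization.* On $\mathcal H$, (17) and (20) imply $R+Y\le C(L_V+Q+\ell^2)$. For small $c$, Theorem 1 then gives
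$$|S-Q-L_V|\le C\{q\sqrt R+\sqrt c\,(R+Y)\}\le(Q+L_V)/2+C\ell^2.$$
Therefore
$$R+Y\le C\{\max(S,0)+\ell^2\}\quad\text{on }\mathcal H.\tag{21}$$

*Local expansion.* Put $\Omega=\nu\tau^2R_*^2$. By (4),
$$\Omega+q\sqrt{R_*}+\eta\tau R_*+\ell^2\le C\Gamma,\qquad\Gamma\le CR_*.$$
Consider a point of $\mathcal H$ at which $R+Y$ is at most a constant multiple of $R_*$. There (19) gives $e(R+Y)\le C\Omega$. Also $\vartheta\le C$ and $D+R\le C\tau R_*$. By (15), (17) and (20),
$$|u|+|u_0|\le C\sqrt{\tau R_*},\qquad|u-u_0|\le C\vartheta\sqrt{\tau R_*}.$$
Hence $|L-L_0|+|L_V-L|\le C\vartheta\tau R_*=C\sqrt{\Omega Y}$. Combining this with Theorem 1 gives
$$|S-Q-L_0|+|L-L_0|\le C(\Gamma+\sqrt{\Omega Y})\le Q/2+C\Gamma.\tag{22}$$

*Comparison with the oracle.* Choose $h^\circ=(V^\circ,\lambda^\circ)$ with $Q(V^\circ)\le1$ and $L_0(\lambda^\circ)\le L_*+1$. By (20), $L_*\le CR_*$ and $R(\lambda^\circ)\le CR_*$. Thus $d(\lambda^\circ)\le C\tau R_*$, and $h^\circ\in\mathcal H$ by (16) and (4). Applying (22) at $h^\circ$ gives
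$$S(\hat h)\le S(h^\circ)+1\le L_*+C\Gamma\le CR_*.$$
By (21), inequality (22) also applies at $\hat h$. It yields
$$\max\{L(\hat h),L_0(\hat\lambda)\}+Q(\hat V)/2\le L_*+C\Gamma.\tag{23}$$
Since $L_0(\hat\lambda)\ge L_*$, it follows that $Q(\hat V)\le C\Gamma$. Now (22), (23) and (7) prove (5).

*The conditions for $e\le c$.* On $\mathcal H$, (16) and $q^2\le\bar d$ give $D\le C\bar d$. So $e\le C\nu\tau\bar d$ by (19). If all ranks are at most $p$, then $d\le Mp$ and $d^2\le pr$, so $e\le C\nu(p+q^2)$. This completes the proof of Theorem 2. ∎

In case (a) of Corollary 1, (4) holds for large $n$ and $\Gamma/r_*\to0$. In case (b), take $\tau^2=\max(1,p/r_*)$. Then $d\le\sqrt{pr}\le\tau r$ and $\nu\tau^2r_*=\nu\max(r_*,p)\to0$, so the same two conclusions hold.

By (14), $L_0/r\to1$ uniformly in $\lambda$ on the event considered, whose probability is at least $1-1/n$. The corollary follows from (5) and (23). ∎

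### 6.3 Appendix C: Proof of Theorem 3

Both parts use the standard device of two priors that give the same law of $y$. In each, $f$ is independent of $\epsilon$, has independent centered normal coordinates, and vanishes outside the first block.

(a) Put $\gamma=\rho/(2N)\le1/2$ and $v_\pm=1\pm\gamma$. Under the hypothesis $\pm$, take $v=v_\pm$ and
$$\operatorname{Var}(f_i)=2-v_\pm\quad(i\le\rho),\qquad\operatorname{Var}(f_i)=1+\gamma-v_\pm\quad(\rho<i\le N).$$
The law of $y$ is the same under both hypotheses.

The loss of the zero fit minus that of the projection is $\sum_{i\le\rho}(f_i^2-\epsilon_i^2)/v_\pm$. It has mean $\mp2\gamma\rho/v_\pm$ and variance at most $C\rho$. With probability at least $1-C/(\gamma^2\rho)$, it is therefore at most $-\gamma\rho$ under $+$ and at least $\gamma\rho$ under $-$.

Chebyshev's inequality also shows that, with probability at least $1-C/\rho$,
$$\sum_{i\le\rho}f_i^2\ge\rho/4,\qquad\sum_{i>\rho}f_i^2\le2\rho.$$
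These inequalities imply $\rho/6\le r_*\le5\rho$.

Any rule either chooses the projection with probability at least $1/2$ under $+$, or chooses zero with probability at least $1/2$ under $-$. Also $\rho\ge\gamma^2\rho\ge C_0^2/4$. So for large $C_0$, under one hypothesis, the event
$$\rho/6\le r_*\le5\rho,\qquad L(\tilde h)-L_*\ge\gamma\rho=\nu\rho^2/2\ge\nu r_*^2/50$$
has probability greater than $1/4$. Conditioning on $f$ proves (a).

(b) For $v\in\{1,2\}$, take $\operatorname{Var}(f_i)=3-v$ for $i\le N$. Let $y'$ be the projection of $y$ onto the first block. Given $y$, the vector $f$ is normal with mean $\bar f_v=(1-v/3)y'$ and covariance $(2/3)I$ on that block. The mean $\bar f_v$ is one of the oracle's ridge fits.

As $N\to\infty$,
$$|f-\bar f_v|^2=(2/3+o_p(1))N,\qquad|\bar f_1-\bar f_2|^2=(1/3+o_p(1))N.$$
By the triangle inequality, for one value of $v$ the event $|\tilde f-\bar f_v|^2\ge N/13$ has probability at least $1/2-o(1)$.

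Given $y$, the product $(\tilde f-\bar f_v)^t(f-\bar f_v)$ is centered normal with standard deviation at most $|\tilde f-\bar f_v|$. On that event, therefore,
$$|\tilde f-f|^2\ge(2/3+1/13-o_p(1))N,$$
uniformly over estimators. Since $V_0/\sigma^2\succeq I/v$, with equality on the first block, the ratio of the loss to $L_*$ is at least $1+3/26-o_p(1)$.

Finally, $r_*=N|f|^2/(vN+|f|^2)=(1-v/3+o_p(1))N$. Conditioning on $f$ proves (b) for large $N$. ∎

### 6.4 Appendix D: Verification for stationary errors

Let $T(g)$ be the Toeplitz matrix of order $n$ with entries $\hat g(i-j)$, where $\hat g$ denotes the Fourier coefficients. Its eigenvalues lie between $\min g$ and $\max g$. Spectral densities are normalized so that the covariance matrix is $T(g)$.

In Sects. 4.3 and 4.4, all spectra are bounded above and below, which gives (A2). The vector $\zeta$ is a bounded, full-rank linear image of independent variables satisfying a Poincaré inequality. So (A1) follows by tensorization.

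*ARMA errors.* Write $V=T(g)^{-1}$ and $V_0=T(g_0)^{-1}$, with the spectra scaled to make the determinants one. Then $g-g_0=\chi/\chi_1$, where $\chi$ is a trigonometric polynomial of degree at most $m$ and $1/C\le\chi_1\le C$.

Since $\int(g-g_0)\chi\ge C^{-1}\int\chi^2$, Parseval's identity and Cauchy–Schwarz give
$$\int\chi^2\le C\sum_{|j|\le m}|\hat g(j)-\hat g_0(j)|^2\le\frac Cn\|T(g-g_0)\|_F^2.$$
Also $\|T(g-g_0)\|^2\le C\|\chi\|_\infty^2\le Cm\int\chi^2$. The identity $V-V_0=-V\,T(g-g_0)V_0$ now gives the inequality in (P) with $\nu\le Cm/n$.

The ARMA coefficients lie in a ball of radius $C$ in $\mathbb R^m$, and $\tilde V$ is a $C\sqrt m$-Lipschitz function of them in operator norm. The required net thus has at most $(C\sqrt m\,n^2)^m\le n^{Cm}$ elements.

*Frequency bands.* Take $E_j=A_j/\sqrt{\operatorname{Tr}A_j}$. Then $\sum E_j^2\preceq(2m/n)I$ and $\kappa=1$. The definition of $s_j$ makes $\Xi$ orthogonal to $\mathcal L$. Since $\min g\le s_j\le\max g$, the choice of $M_0$ gives the neighborhood condition in (L).

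Choose a cosine polynomial $g_q$ of degree at most $q$, with $a_q=\|g-g_q\|_\infty\to0$ as $q\to\infty$. The matrix $U$ diagonalizes the tridiagonal matrix $T(2\cos\omega)$, with eigenvalues $2\cos\omega_i$. So $U\operatorname{diag}[g_q(\omega_i)]U^t$ is a polynomial of degree at most $q$ in that matrix, and agrees with $T(g_q)$ outside the first and last $\lfloor q\rfloor$ rows. Hence
$$T(g)=U\operatorname{diag}[g(\omega_i)]U^t+X_1+X_2,$$
where $\|X_1\|\le2a_q$, $\|X_2\|\le C$ and $\operatorname{rank}X_2\le2q$.

Let $o_m$ be the modulus of continuity of $g$ at $2\pi/m$. For $i$ in band $j$, taking the trace against $A_j$ gives
$$|s_j-g(\omega_i)|\le o_m+2a_q+Cqm/n.$$
Take $\Xi_2=V_0^{1/2}X_2V_0^{1/2}/\sigma^2$. Then $\|\Xi_2\|_F\le C\sqrt q$ and $\|\Xi-\Xi_2\|\le C(o_m+a_q+qm/n)$. The last bound tends to zero when $m\to\infty$ and $qm/n\to0$, because $q\ge\log n$. ∎
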